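# Exact Covers and Bounded Perturbations: A Short Proof of the RETRIEVE Coreset Selection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

RETRIEVE (Killamsetty, Zhao, Chen and Iyer, 2021) selects unlabeled data so that one gradient step lowers the labeled loss as much as possible. Its main theorem states that this problem is NP-hard even for convex losses and that, for cross-entropy, it can be converted into cardinality constrained weakly submodular maximization. We give a short, self-contained proof of both claims. The conversion uses only the fact that the loss is nonnegative. It therefore applies to every classifier and every unlabeled loss, and the resulting objective is exactly submodular. Hardness follows from Jensen's inequality and holds already for logistic regression with 0/1 features.

## 1 Introduction

Semi-supervised learning spends much of its computation on unlabeled data. RETRIEVE [1] reduces this cost by training on a small subset, or coreset, chosen for its effect on the labeled loss after one gradient step. Theorem 1 of [1] describes the complexity of this choice: it is NP-hard, but it can be recast as weakly submodular maximization.

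The original proof of the conversion takes several pages. It specializes to a linear softmax classifier and splits the objective into a modular term and a log-sum-exp term. It then shifts each term to make it monotone and bounds the marginal gains, with a separate gradient estimate for each of two unlabeled losses. For hardness, it refers to earlier work [2]. The question we address is: *Which properties of the loss does the theorem actually need?*

The conversion needs only nonnegativity. Hardness needs only that the logistic loss is strictly convex and strictly decreasing.

### 1.1 Our Contributions

- **Conversion without gradient estimates:** We map the loss into $(0,1]$ and add a fixed quadratic in the set size. One inequality then gives both monotonicity and submodularity. We assume neither a linear model nor bounded features. We also handle the constraint $|S|\le k$ that the theorem states, whereas the proof in [1] works with $|S|=k$.
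- **Direct hardness proof:** We reduce from Exact Cover by 3-Sets, using cross-entropy for both losses. The NP-completeness of that problem is the only outside result in the proof.
- **The original constants:** Our theorem already improves the weak submodularity constants of [1]. For comparison, we also recover those constants for an objective of the form used there. The main proof does not depend on this.

### 1.2 Related Work

**Coreset selection:** The closest proofs are those of RETRIEVE [1] and its supervised predecessor GLISTER [2], whose technique [1] adapts. We know of no later simplification. The hardness statement in [2] asserts that some choice of losses and data makes one-step selection NP-hard. The idea of changing the objective by a term that depends only on $|S|$ is implicit in the shifts of [1], and our Appendix B is a condensed form of that argument.

**Submodular decompositions:** Narasimhan and Bilmes [3] proved that every set function is a difference of submodular functions. Iyer and Bilmes [4, Lemmas 3.1 and 3.2] reproved this by adding a large multiple of a strictly concave function of the cardinality. Our conversion uses their device. It requires a bound on how badly submodularity fails, which we obtain by first making the objective bounded. Padding with dummy elements is also standard; see Buchbinder et al. [5].

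**Concave coverage:** Our hard instances amount to maximizing a sum of concave functions of coverage counts. Barman, Fawzi and Fermé [6] study the approximability of this class. Reducing from exact cover is a familiar technique, used for example by Natarajan [7] for sparse approximation. Here we realize such an instance through actual cross-entropy gradients.

## 2 Preliminaries

**Notation:** The labeled data are $(x_i,y_i)$ for $1\le i\le n$, with total loss $L(\theta)=\sum_i l_s(\theta,x_i,y_i)$. The unlabeled points $u_j$ are indexed by a finite set $\mathcal U$. Each has a loss $l_u(u_j,\theta)$ and a mask $\mu_j\in\{0,1\}$. We write $\theta_t$ for the current parameters, $\eta>0$ for the learning rate, $\lambda>0$ for the weight of the unlabeled loss, and $k\le|\mathcal U|$ for the budget. The cross-entropy loss is minus the logarithm of the probability assigned to the label, so it is nonnegative.

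**Weak submodularity:** For a set function $F$ and $e\notin A$, let $F(e\mid A)=F(A\cup\{e\})-F(A)$. Following [8], a monotone $F$ is *$\alpha$-submodular* if

$$F(e\mid A)\ge(1-\alpha)\,F(e\mid B)\qquad\text{for all }A\subseteq B,\ e\notin B.$$

Following [9], it is *$\gamma$-weakly submodular* if

$$\sum_{e\in T}F(e\mid A)\ge\gamma\,\big(F(A\cup T)-F(A)\big)\qquad\text{for all disjoint }A,T.$$

Adding the elements of $T$ one at a time shows that the first property implies the second with $\gamma=1-\alpha$. Submodularity is the strongest case, with $\alpha=0$ and $\gamma=1$.

## 3 The RETRIEVE Selection Problem

### 3.1 Problem Formulation

The one-step selection problem of [1, Equation (5)] is

$$\min_{S\subseteq\mathcal U,\ |S|\le k}\Phi(S),\qquad 
\Phi(S)=L\Big(\theta_t-\eta\nabla_\theta L(\theta_t)-\eta\lambda\sum_{j\in S}\mu_j\nabla_\theta l_u(u_j,\theta_t)\Big).\tag{1}$$

An optimal coreset may leave part of the budget unused. To account for this, let $V$ consist of $\mathcal U$ and $k$ dummy elements. Put $N=|V|$, and extend $\Phi$ to all $A\subseteq V$ by $\Phi(A)=\Phi(A\cap\mathcal U)$.

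### 3.2 Hardness and Submodularity

**Theorem 1.**

**(a)** *Problem (1) is NP-hard. This holds even for a two-class linear model with $l_s$ the cross-entropy loss, which is then convex in $\theta$.*

**(b)** *Let $l_s$ be the cross-entropy loss, or any other nonnegative loss. For any classifier and any $l_u$, the function*

$$F(A)=|A|\,(2N-|A|)+\frac1{1+\Phi(A)}-\frac1{1+\Phi(\emptyset)}\qquad(A\subseteq V)$$

*is monotone and submodular, with $F(\emptyset)=0$. In particular, it is weakly submodular with $\gamma=1$. The optimal solutions of (1) are exactly the sets $A\cap\mathcal U$, where $A$ maximizes $F$ subject to $|A|\le k$.*

Appendix A contains the proof. The conversion is efficient: once $\Phi(\emptyset)$ is known, a value of $F$ costs one value of $\Phi$ and a constant number of arithmetic operations. It also preserves the greedy rule. All candidate sets in a greedy round have the same size, so the one with the largest $F$ is the one with the smallest labeled loss.

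## 4 Conclusion and Limitations

Both parts of the RETRIEVE theorem follow from elementary properties of the loss, and the conversion extends to deep networks without a last-layer approximation.

**Limitations:** As in [1], a greedy approximation ratio obtained from the conversion refers to the converted objective. That objective contains a large term depending only on the set size, so the ratio does not carry over to the labeled loss. Since every nonnegative loss admits such a conversion, its existence alone does not explain why greedy selection works well in practice.

## Appendix A: Proof of Theorem 1

### A.1 Proof Sketch

The marginal gain of $|A|(2N-|A|)$ falls by $2$ each time $A$ grows by one element. The loss term changes any gain by less than $1$, so it cannot reverse this decrease. For hardness, we let each unlabeled point raise the margins of three labeled points. By convexity, the best possible outcome is to raise every margin exactly once, which requires an exact cover.

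### A.2 Proof

**Conversion (part (b)):** Since $\Phi\ge0$, any two values of $1/(1+\Phi)$ differ by less than $1$. Adding an element to $A$ increases $|A|(2N-|A|)$ by $2(N-|A|)-1$. Hence, for every $e\notin A$,

$$0\ \le\ 2(N-|A|-1)\ <\ F(e\mid A)\ <\ 2(N-|A|).\tag{2}$$

Thus $F$ is strictly increasing. If $A\subsetneq B$ and $e\notin B$, then (2) gives

$$F(e\mid A)>2(N-|A|-1)\ge 2(N-|B|)>F(e\mid B),$$

so $F$ is submodular.

Because $F$ is strictly increasing, its maximizers under $|A|\le k$ have size exactly $k$. On sets of that size, $F(A)$ is a strictly decreasing function of $\Phi(A\cap\mathcal U)$. As there are $k$ dummies, $A\cap\mathcal U$ ranges over exactly the subsets of $\mathcal U$ of size at most $k$. This proves (b).

**NP-hardness (part (a)):** The following problem, Exact Cover by 3-Sets, is NP-complete [10]. Given three-element sets $T_1,\dots,T_m\subseteq\{1,\dots,3k\}$, decide whether some subfamily covers every element exactly once. We may assume $m\ge k$.

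Take a two-class linear softmax model on $\mathbb R^{3k}$, with class weights $\theta^1,\theta^2$, and put $w=\theta^1-\theta^2$. The cross-entropy of a point $x$ with label $1$ is $\ell(w^\top x)$, where

$$\ell(s)=\log(1+e^{-s})$$

is strictly convex and strictly decreasing. At $\theta=0$, its gradient with respect to $(\theta^1,\theta^2)$ is $(-x/2,\,x/2)$. A unit gradient step therefore adds $x$ to $w$.

Set $\theta_t=0$, set $\eta=\lambda=1$ and all $\mu_j=1$, and use the budget $k$. The labeled points are the $3k$ standard basis vectors, each with label $1$. The unlabeled point $u_j$ is the indicator vector of $T_j$. The loss $l_u$ is cross-entropy against the pseudo-label $1$, which is the model's current prediction when ties favor class $1$. This instance can be built in polynomial time.

Let $c_i$ be the number of $j\in S$ with $i\in T_j$. The step in (1) gives $w_i=1+c_i$, and $\sum_i c_i=3|S|$. For $|S|\le k$, Jensen's inequality and the monotonicity of $\ell$ give

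$$\Phi(S)=\sum_{i=1}^{3k}\ell(1+c_i)\ \ge\ 3k\,\ell\Big(1+\frac{|S|}{k}\Big)\ \ge\ 3k\,\ell(2).$$

Equality holds throughout if and only if the $c_i$ are all equal and $|S|=k$, that is, if and only if every $c_i=1$. So if an exact cover exists, every optimal solution of (1) is an exact cover. Solving (1) and checking whether the returned set is an exact cover therefore decides the instance. This proves (a). $\blacksquare$

The same proof covers the constraint $|S|=k$: take $V=\mathcal U$ in (b), and leave (a) unchanged.

## Appendix B: $\alpha$-submodularity of the Original Objective

This appendix is not needed for Theorem 1. The converted objective in [1] is affine in $\Phi(S)$ and $|S|$, and we show that an objective of this form attains the constants stated there.

As in [1], let $l_s$ be cross-entropy and let the logits be $\theta x$, where $\theta$ has one row per class. Define the vector $g_{ij}=\mu_j\nabla_\theta l_u(u_j,\theta_t)\,x_i$, with entries $g_{ijc}$. Put $g_{ij}=0$ when $j$ is a dummy.

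**Lemma 2.** *Suppose that $\max_c g_{ijc}-\min_c g_{ijc}\le\Delta$ for all $i,j$. For every $M>\Delta$, the function*

$$G_M(A)=M|A|+\frac{\Phi(\emptyset)-\Phi(A)}{n\eta\lambda}$$

*is strictly increasing and $(\Delta/M)$-submodular. Under $|A|\le k$, it has the same maximizers as $F$.*

*Proof.* In terms of its logits $z$, the loss of the $i$-th labeled point is $\log\sum_c e^{z_c-z_{y_i}}$. Adding $j$ to $A$ multiplies the $c$-th summand by $e^{-\eta\lambda(g_{ijc}-g_{ijy_i})}$. The decrease in this loss, divided by $\eta\lambda$, therefore lies in

$$\big[\min_c g_{ijc}-g_{ijy_i},\ \ \max_c g_{ijc}-g_{ijy_i}\big].$$

This interval contains $0$, has length at most $\Delta$, and does not depend on $A$. Averaging over $i$ shows that, for fixed $j$, all gains $G_M(j\mid A)$ lie in one interval $[a,b]$ that contains $M$ and has length at most $\Delta$. Hence $a\ge M-\Delta>0$ and $a/b\ge1-\Delta/b\ge1-\Delta/M$. Finally, both $G_M$ and $F$ are maximized at the sets of size $k$ with the smallest $\Phi$. $\blacksquare$

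Taking $\Delta=\max_{i,j,c}g_{ijc}-\min_{i,j,c}g_{ijc}$, with $j$ ranging over $\mathcal U$, and $M=\Delta+1$ gives the objective of [1, Appendix B.5] on subsets of $\mathcal U$, up to scaling and an additive constant.

**Cross-entropy and squared unlabeled losses:** Suppose all data points have norm at most $R$. Let $p$ be the softmax output on $u_j$, let $q$ be a fixed target distribution, and put $r=p-q$. For cross-entropy, the derivative of $l_u$ in the $c$-th logit is $r_c\in[-1,1]$. For $l_u=\|p-q\|^2$, it is

$$2p_c\sum_{c'\ne c}p_{c'}(r_c-r_{c'}),$$

which has absolute value at most $4p_c(1-p_c)\le1$. In both cases $|g_{ijc}|\le|u_j^\top x_i|\le R^2$, so Lemma 2 applies with $\Delta=2R^2$. The choices $M=2R^2+1$ and $M=2R^2+2$ give, respectively,

$$\alpha=\frac{2R^2}{2R^2+1}\qquad\text{and}\qquad\alpha=\frac{R^2}{R^2+1}.$$

These are the constants stated in [1] for the two losses. For the squared loss, our coefficient $M$ is larger than the one used there.
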